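# Stochastic gradient Hamiltonian Monte Carlo with arbitrary stationary data: a sharp variance law and a critical friction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the long-run error of stochastic gradient Hamiltonian Monte Carlo (SGHMC) for nonconvex potentials when the data form an arbitrary stationary stream. Under the local conditions of Akyildiz and Sabanis, with neither independence nor mixing, the total variation bias at step size $\eta$ is at most of order $\eta$ plus the variance of a sample mean over $1/\eta$ data points. Matching lower bounds hold. SGHMC is therefore consistent for every ergodic stream, and first-order accurate whenever covariances are summable. This law is a property of momentum: it is false for stochastic gradient Langevin dynamics, whose bias can be of order $\sqrt\eta$ on data for which that of SGHMC is of order $\eta$. Momentum also has a cost. We identify a critical friction above which the bound extends to Wasserstein distances. Below it, all moments can diverge at every step size, even for strongly convex losses and nearly exponentially mixing data.

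## 1 Introduction

Consider the problem of sampling from
$$\pi_\beta(d\theta)\propto e^{-\beta U(\theta)}\,d\theta,\qquad \theta\in\mathbb R^d,$$
where $U$ may be nonconvex. The gradient $h=\nabla U$ is observed only through estimates $H(\theta,X_n)$ computed from a data stream $(X_n)$. This setting covers minibatch Bayesian inference and, for large $\beta$, global stochastic optimization (Raginsky et al., 2017).

Discretizing the overdamped Langevin diffusion gives stochastic gradient Langevin dynamics, or SGLD (Welling and Teh, 2011):
$$\theta_{n+1}=\theta_n-\eta H(\theta_n,X_{n+1})+\sqrt{2\eta/\beta}\,\xi_{n+1}.\tag{1}$$
Here the $\xi_n$ are independent standard Gaussian vectors. Discretizing the underdamped diffusion with friction $\gamma>0$ gives SGHMC (Chen et al., 2014):
$$V_{n+1}=(1-\eta\gamma)V_n-\eta H(\theta_n,X_{n+1})+\sqrt{2\gamma\eta/\beta}\,\xi_{n+1},\qquad \theta_{n+1}=\theta_n+\eta V_n.\tag{2}$$
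The target of $Z_n=(\theta_n,V_n)$ is $\bar\pi=\pi_\beta\otimes N(0,\beta^{-1}I)$.

Akyildiz and Sabanis (2024) proved a uniform-in-time Wasserstein-2 bound of order $\eta^{1/4}$ for (2), allowing smoothness constants that grow with the datum. Their data are independent, and their bound is the same as the corresponding one for SGLD. Time series, sampled trajectories and repeated passes through a data set are not independent. We ask which property of the stream determines the error, and whether momentum changes the answer.

We show that, for SGHMC, the error is controlled by the two-point distributions of the stream. The same statement fails without momentum.

**Notation.** We write $z=(\theta,v)$ and $w(z)=1+|z|$. For a signed measure $\sigma$, let $\sigma f=\int f\,d\sigma$ and $\|\sigma\|_p=\int w^p\,d|\sigma|$, so that $d_{\rm TV}(\mu,\nu)=\frac12\|\mu-\nu\|_0$. A measure and its density share a symbol. We write $\mathcal L(\cdot)$ for the law, $W_p$ for the Wasserstein distance, and KL for relative entropy.

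## 2 Main results and overview

The $\mathbb R^m$-valued stream, the Gaussian variables and the initial state are independent of one another.

**Assumption 2.1.** $U$ is nonnegative and continuously differentiable.

**Assumption 2.2.** For some $L_1,L_2,\rho>0$ and all $\theta,\theta',x,x'$,
$$|H(\theta,x)-H(\theta',x)|\le L_1(1+|x|)^\rho|\theta-\theta'|,$$
$$|H(\theta,x)-H(\theta,x')|\le L_2(1+|x|+|x'|)^\rho(1+|\theta|)|x-x'|.$$

**Assumption 2.3.** $(X_n)_{n\in\mathbb Z}$ is strictly stationary, $\mathbb E|X_0|^{4(\rho+1)}<\infty$, and $\mathbb EH(\theta,X_0)=h(\theta)$. Also $\mathbb E|Z_0|^2<\infty$.

**Assumption 2.4.** $\langle h(\theta),\theta\rangle\ge a|\theta|^2-b$ for some $a,b>0$.

All four follow from the hypotheses of Akyildiz and Sabanis. In particular, Assumption 2.4 is the average of their local dissipativity condition.

Let $\mathcal F$ be the class of real functions with
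$$|\varphi(x)-\varphi(x')|\le(1+|x|+|x'|)^{2\rho+1}|x-x'|.$$
Put $K(x)=(1+|x|)^{2\rho+2}$, $\varpi(\theta)=(1+|\theta|)^{-d-3}$ and $S_k(\varphi)=\sum_{i=1}^k\varphi(X_i)$. Define
$$s(k)=\sup_{\varphi\in\mathcal F}\operatorname{Var}S_k(\varphi)+\int\operatorname{Var}S_k(\nabla_\theta H(\theta,\cdot))\,\varpi(\theta)\,d\theta,\qquad \mathcal D(\eta)=\eta^2\max_{k\le1/\eta}s(k).$$
The derivative exists almost everywhere, and the variance of a matrix means the sum of the variances of its entries. Thus $\mathcal D(\eta)$ measures the variance of sample means over $1/\eta$ data points. It depends only on the laws of the pairs $(X_0,X_k)$.

Constants $C,c,\eta_0>0$ may depend on $d,m,\beta,\gamma$, the constants in the assumptions, $U(0)$, $|H(0,0)|$, $\mathbb EK(X_0)$ and $\mathbb E|Z_0|^2$. They do not depend on $\eta$, on $n$, or on the dependence structure of the stream.

**Theorem 2.1 (Variance law).** *Under Assumptions 2.1–2.4, for all $\eta\le\eta_0$ and $n\ge0$,*
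$$d_{\rm TV}(\mathcal L(Z_n),\bar\pi)\le C\big(\eta+\mathcal D(\eta)+e^{-c\eta n}\big).\tag{3}$$
*If the stream is ergodic, then $\mathcal D(\eta)\to0$ as $\eta\to0$, and for every measurable $|f|\le1$,*
$$\limsup_{N\to\infty}\mathbb E\Big|\frac1N\sum_{n=1}^Nf(Z_n)-\bar\pi f\Big|\le C(\eta+\mathcal D(\eta)).\tag{4}$$

*Proof.* See Section 4.

The bound involves the variance of the sample mean, rather than its standard deviation. By (4), this gain is also seen along a single run on a single realization of the data.

**Theorem 2.2 (Sharpness).** *Take any stationary stream and any Lipschitz $\varphi$ with $|\varphi|\le1$ and $\mathbb E\varphi(X_0)=0$. Let $d=1$ and $H(\theta,x)=\theta-\varphi(x)$. There is $c=c(\beta,\gamma)>0$ such that, for $\eta\le c$,*
$$\liminf_{n\to\infty}d_{\rm TV}(\mathcal L(Z_n),\bar\pi)\ge c\Big(\eta+\eta^2\max_{k\le1/\eta}\operatorname{Var}S_k(\varphi)\Big).$$

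**Remark 2.1.** If $\nabla_\theta H$ also satisfies the second inequality of Assumption 2.2, then the integral in $s(k)$ is at most a constant times the supremum. Over such models, (3) therefore gives the exact order of the worst-case bias for *each* bounded stationary stream.

**Theorem 2.3 (The law needs momentum).** *There are a one-dimensional model with strongly convex quadratic losses and stationary ergodic streams $X^{(M)}$, $M\ge1$, with a common marginal law, such that whenever $\eta M\le c$,*
$$\text{SGHMC:}\quad\limsup_n d_{\rm TV}(\mathcal L(\theta_n),\pi_\beta)\le C(\eta+\eta^2M^2),$$
$$\text{SGLD:}\quad\liminf_n d_{\rm TV}(\mathcal L(\theta_n),\pi_\beta)\ge c\,\eta M.$$

For $M\asymp\eta^{-1/2}$, these bounds are of order $\eta$ and $\sqrt\eta$, respectively.

We next ask whether total variation can be replaced by a Wasserstein distance. For $0<\ell_-\le\ell_+$, consider the sector condition
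$$\Big|H(\theta,X_0)-\frac{\ell_++\ell_-}2\theta\Big|\le\frac{\ell_+-\ell_-}2|\theta|+b'\quad\text{for all }\theta,\text{ almost surely}.\tag{5}$$
It holds when $H(\cdot,x)$ is a uniformly bounded perturbation of the gradient of an $\ell_-$-strongly convex, $\ell_+$-smooth function minimized at the origin. It allows $U$ to be multimodal.

**Theorem 2.4 (Critical friction).** *Let $\gamma_\star=\sqrt{\ell_+}-\sqrt{\ell_-}$.*

*(i) Suppose that Assumptions 2.1–2.4 and (5) hold, and that $\gamma>\gamma_\star$. Then $W_1(\mathcal L(Z_n),\bar\pi)$ and $W_2^2(\mathcal L(Z_n),\bar\pi)$ satisfy (3), with constants that also depend on $\ell_\pm,b'$.*

*(ii) Suppose that $\gamma<\gamma_\star$, and let $b_j\downarrow0$ with $b_j=e^{-o(j)}$. There is a model with $d=2$ satisfying Assumptions 2.1–2.4 and (5), whose losses are quadratic with Hessian eigenvalues $\ell_\pm$ and whose bounded stream has absolute regularity coefficients $O(b_j)$, such that*
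$$\mathbb E|Z_n|^p\to\infty\qquad\text{for every }\eta>0\text{ and every }p>0.$$

Theorems 2.2–2.4 are proved in Section 5.

**Remark 2.2.** If $\sum b_j<\infty$ in (ii), the total variation bias is $O(\eta)$ although all moments diverge. On the same data SGLD is contractive for $\eta\le1/\ell_+$. In particular, the uniform moment bounds on which the existing analyses of SGHMC rest are false under our assumptions.

The proof of Theorem 2.1 uses the fact that gradient errors depend on position but act on velocity. The maps $(\theta,v)\mapsto(\theta,v-G(\theta))$ commute and preserve volume, so successive errors can be absorbed into a single shear. We shear the target forward in time and the test function backward in time. The leading error is then linear in the data and has mean zero. The remaining terms are products of two small factors. A maximal ergodic inequality replaces the missing moment bounds.

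### 2.1 Related work and contributions

For independent data, nonconvex SGHMC was analyzed by Gao et al. (2022), Chau and Rásonyi (2022), and Akyildiz and Sabanis (2024). For a kinetic splitting scheme, Paulin and Whalley (2026) obtain first-order Wasserstein bias, and Ye and Zhang (2026) obtain uniform-in-time $W_1$ estimates. These results also use independent draws.

For dependent data, the closest results concern SGLD. Barkhagen et al. (2021) treat strongly log-concave targets. Chau et al. (2021) prove a nonconvex $W_1$ bound of order $\eta^{1/2}$. Both assume conditional $L$-mixing. Lovas and Rásonyi (2021) and Rásonyi and Tikosi (2021) prove convergence to a limiting law by viewing SGLD as a chain in a random environment. Particular without-replacement orderings are studied by Paulin et al. (2025) and Shaw and Whalley (2025). We know of no earlier bias bound for general stationary streams.

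Our backward correction is a perturbed test function in the sense of Kushner (1984). The contraction argument follows Hairer and Mattingly (2011), with a Lyapunov function of the type used by Mattingly et al. (2002). Banman et al. (2022) identified parametric resonance as a cause of divergence of momentum methods under covariate shift. The value $\gamma_\star$ comes from the circle criterion of control theory, and it also governs contraction of synchronously coupled kinetic diffusions (Monmarché, 2023). Theorem 2.4 shows that it decides Wasserstein consistency, with one rapidly mixing stream defeating all step sizes.

## 3 Preliminaries

The lemmas in this section are proved in the Appendix. Throughout, $\eta\le\eta_0$, $T=\lfloor1/\eta\rfloor$, $q=d+5$ and $\mathcal D=\mathcal D(\eta)$.

Given the data, $(Z_n)$ is an inhomogeneous Markov chain. Let $P_n$ be its kernel from time $n$ to $n+1$, and let $P_{k,n}=P_k\cdots P_{n-1}$. Let $Q$ be the kernel of (2) with $h$ in place of $H$. Set
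$$\Delta_n=H(\cdot,X_{n+1})-h,\qquad K_n=K(X_{n+1})\ge1,\qquad\Lambda_{k,n}=\eta\sum_{i=k}^{n-1}K_i.$$
For some $C_0\ge1$, both $F=H(\cdot,X_{n+1})$ and $F=\Delta_n$ satisfy
$$\operatorname{Lip}F+\sup_\theta\frac{|F(\theta)|}{1+|\theta|}\le C_0K_n^{1/2}.\tag{6}$$
The function $h$ is Lipschitz. Integrating Assumption 2.4 along rays gives $\bar\pi(z)\le Ce^{-c|z|^2}$. We also use the following consequence of Cauchy–Schwarz and the Hellinger bound:
$$|\mu f-\nu f|\le(2\mu f^2+2\nu f^2)^{1/2}\,{\rm KL}(\mu|\nu)^{1/2}.\tag{7}$$

**Lemma 3.1.** *Fix the data. Let $0\le n-k\le2T$, $\tau=\eta(n-k)$ and $\Lambda=\Lambda_{k,n}$.*

*(i) $P_{k,n}w^p\le C_pe^{C_p\Lambda}w^p$ for every $p\ge1$.*

*(ii) If $n-k\ge2$, then*
$${\rm KL}\big(P_{k,n}(z,\cdot)\,|\,P_{k,n}(z',\cdot)\big)\le C\Lambda\big(\tau^{-4}|\theta-\theta'|^2+\tau^{-2}|v-v'|^2\big).$$

*(iii) If $Z_k\sim\bar\pi$, or if $n-k\ge T$ and $Z_k$ is arbitrary, then $\theta_n$ has a density bounded by $Ce^{C\Lambda}$.*

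*The same statements hold for $Q^{n-k}$, with $\Lambda=\tau$.*

For a terminal time $N$, write $t_k=\eta(N-k)$. The next lemma says that the chain forgets its past outside an event of probability $O(\mathcal D)$, however large $N$ is.

**Lemma 3.2.** *There is $c_0>0$ with the following properties. For $p\in\{2,q\}$ and every $\sigma$ of total mass zero,*
$$\|\sigma Q^j\|_p\le Ce^{-c_0\eta j}\|\sigma\|_p.$$
*For each $\kappa\in(0,1)$ and $N$, there is an event $\Omega_N$, determined by the data, with $\mathbb P(\Omega_N^c)\le C\mathcal D/\kappa$. On $\Omega_N$, for all $0\le k\le n\le N$ and all such $\sigma$,*
$$\Lambda_{k,N}\le C(1+t_k),\qquad\Lambda_{k,n}\le C+\kappa t_k\ \text{ if }n-k\le2T,\tag{8}$$
$$\|\sigma P_{k,n}\|_p\le Ce^{\kappa t_k-c_0\eta(n-k)}\|\sigma\|_p.\tag{9}$$
*The constants do not depend on $\kappa$.*

**Lemma 3.3.** *If $|f|\le w^2$, $j\ge2$ and $t=\eta j$, then*
$$|Q^jf(z)-Q^jf(z')|\le Ce^{-c_0t/2}\big(t^{-3/2}|\theta-\theta'|+t^{-1/2}|v-v'|\big)(w(z)+w(z'))^2.$$

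We measure accumulated gradient errors in the norm
$$\|G\|_\varpi^2=\int(|G|^2+|\nabla G|^2)\,\varpi\,d\theta.$$
Because this is an $L^2$ norm, variances suffice to control it.

**Lemma 3.4.** *For $k\le n$,*
$$\mathbb E\Big\|\eta\sum_{i=k}^{n-1}\Delta_i\Big\|_\varpi^2\le C(1+\eta(n-k))^2\,\mathcal D.\tag{10}$$
*Each Lipschitz vector field $G$ has a majorant $G^\sharp\ge|G|$ with $\|G^\sharp\|_{L^2(\varpi)}\le C\|G\|_\varpi$ and*
$$|G(\theta)-G(\theta')|\le|\theta-\theta'|\big(G^\sharp(\theta)+G^\sharp(\theta')\big)\quad\text{for all }\theta,\theta'.\tag{11}$$

We now define the sheared targets. Let
$$G_0=0,\qquad G_{n+1}=(1-\eta\gamma)G_n+\eta\Delta_n,\qquad\nu_n(\theta,v)=\bar\pi(\theta,v+G_n(\theta)).$$
Put
$$g_n(z)=\beta\langle v,G_n(\theta+\eta v)-G_n(\theta)\rangle-\beta\eta\langle h(\theta),G_n(\theta)\rangle,\qquad\sigma_n=(g_n-\bar\pi g_n)\,\bar\pi.$$
The signed measure $\sigma_n$ has mass zero and is linear in $G_n$.

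**Lemma 3.5.** *For every $n$ and $p$,*
$$\mathbb E\|G_n\|_\varpi^2\le C\mathcal D,\qquad\Big\|w^p\frac{d\sigma_n}{d\bar\pi}\Big\|_{L^2(\bar\pi)}\le C_p\,\eta\|G_n\|_\varpi.\tag{12}$$
*Define $e_n$ by $\nu_nP_n-\nu_{n+1}=\sigma_nP_n+e_n$. It has mass zero. On $\Omega_N$, for $n<N$,*
$$\|e_n\|_2\le C(1+t_n)^C\,\eta\big(\|G_n\|_\varpi^2+\eta K_n\big),\tag{13}$$
$$\big\|\nu_N-\bar\pi+\beta\langle v,G_N\rangle\bar\pi\big\|_2\le C\|G_N\|_\varpi^2.\tag{14}$$

## 4 Proof of Theorem 2.1

Fix $N\ge2$ and $|f|\le w^2$. Let $\mu_0=\mathcal L(Z_0)$ and $u_n=Q^{N-n}f$. Define
$$\Psi_N=-\beta\,\bar\pi\big(f\langle v,G_N\rangle\big)+\sum_{k<N}\sigma_ku_k.$$
This expression is linear in the centered fields $\Delta_i$. Together with (12) and the contraction of $Q$, this gives
$$\mathbb E\Psi_N=0,\qquad\mathbb E\Psi_N^2\le C\mathcal D.\tag{15}$$

**Proposition 4.1.** *For a sufficiently small fixed $\kappa$,*
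$$\mathbb E\Big[\mathbf 1_{\Omega_N}\big|\mu_0P_{0,N}f-\bar\pi f-\Psi_N\big|\Big]\le C\big(\eta+\mathcal D+e^{-c\eta N}\big).$$

*Proof.* **Step 1: correcting the test function.** Set $A_n=B_n=0$ for $N-2\le n\le N$. For $n\le N-3$, define vector fields backward in time by
$$B_{n+1}=B_n+\eta\Delta_n,\qquad A_{n+1}=A_n+\eta B_n.$$
By (10) and Minkowski's inequality,
$$\mathbb E\|B_n\|_\varpi^2\le C(1+t_n)^2\mathcal D,\qquad\mathbb E\|A_n\|_\varpi^2\le Ct_n^2(1+t_n)^2\mathcal D.\tag{16}$$
Let
$$\Phi_n(z)=u_n(\theta+A_n(\theta),v+B_n(\theta)),\qquad r_n=P_n\Phi_{n+1}-\Phi_n.$$
Since $\Phi_N=f$, telescoping gives
$$P_{k,N}f=\Phi_k+\sum_{n=k}^{N-1}P_{k,n}r_n.\tag{17}$$

For $n\le N-3$, compare two operations started at $z$ and using the same Gaussian increment. The first takes a $P_n$-step and then shifts by $(A_{n+1},B_{n+1})$. The second shifts by $(A_n,B_n)$ and then takes a $Q$-step. Since $u_n=Qu_{n+1}$, the number $r_n(z)$ is the expected difference of $u_{n+1}$ at the two outcomes. Their positions differ by
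$$A_{n+1}(\theta+\eta v)-A_{n+1}(\theta),$$
and their velocities differ by
$$B_{n+1}(\theta+\eta v)-B_{n+1}(\theta)+\eta\gamma B_n(\theta)+\eta\big[h(\theta+A_n(\theta))-h(\theta)\big].$$
The individual error $\Delta_n$ has cancelled. On $\Omega_N$, both outcomes have norm at most $C(1+t_n)^C(w(z)+|\xi_{n+1}|)$, by (6) and (8).

Put $c_1=c_0/4$, and define
$$R_n=\eta e^{-c_1t_n}t_n^{-1/2}\Big(\frac{A_n^\sharp+A_{n+1}^\sharp}{t_n}+B_n^\sharp+B_{n+1}^\sharp\Big)\quad\text{for }n\le N-3.$$
For $n\in\{N-2,N-1\}$, let $R_n$ be the constant $(\eta K_n)^{1/2}$. On $\Omega_N$ we have
$$|r_n(z)|\le Cw(z)^3\big(R_n(\theta)+R_n(\theta+\eta v)\big),\qquad|\Phi_n-u_n|(z)\le C\eta^{-1}w(z)^2R_n(\theta).\tag{18}$$
For $n\le N-3$, this follows from Lemma 3.3 and (11). In the last two steps, $\Phi_n=u_n$ and $r_n=(P_n-Q)u_{n+1}$. There we apply (7), since the two Gaussian updates have relative entropy at most $C\eta K_nw^2$.

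The function $t^{-1/2}$ is integrable at zero. Hence (16) yields
$$\sum_{n<N}e^{c_1t_n/2}\big(\mathbb E\|R_n\|_{L^2(\varpi)}^2\big)^{1/2}\le C(\eta+\mathcal D)^{1/2}.\tag{19}$$

**Step 2: pairing the two corrections.** We claim that on $\Omega_N$, for $k\le n<N$,
$$|\sigma_kP_{k,n}r_n|\le Ce^{C\kappa t_k-c_0\eta(n-k)}\,\eta\|G_k\|_\varpi\|R_n\|_{L^2(\varpi)}.\tag{20}$$
By (18) and the choice of $q$,
$$|r_n(Z_n)|\le Cw(Z_n)^q\big[(R_n\sqrt\varpi)(\theta_n)+(R_n\sqrt\varpi)(\theta_{n+1})\big].\tag{21}$$

If $n-k<T$, start the chain from $Z_k\sim\bar\pi$ with the data fixed. The left side of (20) is at most the expectation of $|d\sigma_k/d\bar\pi|(Z_k)\,|r_n(Z_n)|$. Apply Cauchy–Schwarz, with the bracket in (21) as one factor. Lemma 3.1(iii) bounds this factor, while Lemma 3.1(i) and (12) bound the other. With (8), this proves (20).

If $n-k\ge T$, the same argument from a deterministic starting point gives
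$$P_{n-T,n}|r_n|\le Ce^{C\kappa t_k}\|R_n\|_{L^2(\varpi)}\,w^q.$$
Integrate against $|\sigma_kP_{k,n-T}|$ and use (9) and (12). This again proves (20).

**Step 3: summation.** Since $\nu_0=\bar\pi$,
$$\bar\pi P_{0,N}-\nu_N=\sum_{k<N}(\sigma_kP_{k,N}+e_kP_{k+1,N}).$$
Combining this with (17), we obtain
$$\begin{aligned}\mu_0P_{0,N}f-\bar\pi f-\Psi_N={}&(\mu_0-\bar\pi)P_{0,N}f+\big(\nu_N-\bar\pi+\beta\langle v,G_N\rangle\bar\pi\big)f+\sum_{k<N}e_kP_{k+1,N}f\\&+\sum_{k<N}\sigma_k(\Phi_k-u_k)+\sum_{k\le n<N}\sigma_kP_{k,n}r_n.\end{aligned}$$
Choose $\kappa$ so that both $\kappa$ and the coefficient $C\kappa$ in (20) are at most $c_1/2$. We bound the expected absolute value of each term on $\Omega_N$.

- The first is at most $Ce^{-c\eta N}$, by (9).
- The second is at most $C\mathcal D$, by (14) and (12).
- The third is at most $C(\eta+\mathcal D)\sum_k\eta(1+t_k)^Ce^{-c_0t_k/2}\le C(\eta+\mathcal D)$, by (9) and (13).
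- The fourth is at most $C\sum_k\mathbb E[\|G_k\|_\varpi\|R_k\|_{L^2(\varpi)}]$, by (12) and (18). Cauchy–Schwarz and (19) bound this by $C(\eta+\mathcal D)$.
- For the fifth, insert $t_k=t_n+\eta(n-k)$ in (20). Apply Cauchy–Schwarz and sum over $k$. Then (19) again gives $C(\eta+\mathcal D)$. ∎

We now prove the theorem. Let $|f|\le1$ and $F_N=\mu_0P_{0,N}f=\mathbb E[f(Z_N)\mid X]$. By (15),
$$\mathbb E\big[\mathbf 1_{\Omega_N^c}|F_N-\bar\pi f-\Psi_N|\big]\le2\mathbb P(\Omega_N^c)+\big(\mathbb E\Psi_N^2\;\mathbb P(\Omega_N^c)\big)^{1/2}\le C\mathcal D.$$
Consequently,
$$\mathbb E|F_N-\bar\pi f-\Psi_N|\le C(\eta+\mathcal D+e^{-c\eta N}).\tag{22}$$
Since $\mathbb E\Psi_N=0$, this proves (3). The cases $n=0,1$ hold after enlarging $C$.

Suppose that the stream is ergodic. The class $\{\varphi\in\mathcal F:\varphi(0)=0\}$ is locally equicontinuous and dominated by $K\in L^2$, so it is totally bounded in $L^2$. The mean ergodic theorem therefore applies uniformly over it. Dominated convergence handles the integral in $s(k)$. Thus $s(k)=o(k^2)$ and $\mathcal D(\eta)\to0$.

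It remains to prove (4). Fix $\eta$. By its definition, $\Psi_n=\sum_{j=0}^{n-1}\psi_j(X_{n-j})$ for centered functions $\psi_j$ that do not depend on $n$ and have summable $L^2$ norms. Hence the Cesàro means of $\Psi_n$ tend to zero in $L^2$.

For $2\le k\le n$, apply (9) to the measure $(f-F_k)\,\mu_0P_{0,k}$, which has mass zero. On $\Omega_n$ this gives
$$|\operatorname{Cov}(f(Z_k),f(Z_n)\mid X)|\le Ce^{-c\eta(n-k)}\,\mu_0P_{0,k}w^2.$$
Proposition 4.1 and (15), applied to $w^2$, give $\mathbb E[\mathbf 1_{\Omega_k}\mu_0P_{0,k}w^2]\le C$. So the Cesàro means of $\mathbf 1_{\Omega_n}(f(Z_n)-F_n)$ also tend to zero in $L^2$. The terms on $\Omega_n^c$ contribute at most $C\mathcal D$ in $L^1$. Now (22) proves (4). ∎

## 5 Proofs of Theorems 2.2–2.4

### 5.1 Proof of Theorem 2.2

The recursion is linear. For small $\eta$, the $n$th power of its matrix has norm at most $Ce^{-c\eta n}$. Hence $Z_n$ converges in law to a sum $\Xi+\bar Z_0$ of independent terms. Here $\Xi$ is centered Gaussian, and $\bar Z_n=(\bar\theta_n,\bar V_n)$ is the stationary solution driven by the data alone. It satisfies $|\bar Z_n|\le C_1$, with $C_1$ depending only on $\gamma$.

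Solving the stationary covariance equations gives
$$\beta\operatorname{Var}\Xi_1=1+\eta/\gamma+O(\eta^2),\qquad\beta\operatorname{Var}\Xi_2=1+\eta(1/\gamma+\gamma/2)+O(\eta^2).$$
Summing the velocity recursion gives
$$\eta S_k(\varphi)=\bar V_k-\bar V_0+\eta\sum_{i<k}(\gamma\bar V_i+\bar\theta_i).$$
Therefore $\eta^2\operatorname{Var}S_k(\varphi)\le C\,\mathbb E|\bar Z_0|^2$ for $k\le1/\eta$.

Take $f(z)=\cos(\theta/C_1)+\cos(v/C_1)$. Since $0<\cos y\le1-y^2/4$ for $|y|\le1$,
$$\lim_n\mathbb Ef(Z_n)\le\bar\pi f-c\big(\eta+\mathbb E|\bar Z_0|^2\big).$$
This proves the lower bound. ∎

### 5.2 Proof of Theorem 2.3

Let $H(\theta,x)=(1+x_1)\theta-x_2$. Let the stream cycle through
$$(0,1),\quad(1/2,0),\quad(0,-1),\quad(-1/2,0),$$
repeating each value $M$ times, with a uniformly random initial phase. Then $U=\theta^2/2$. Centered sums over a full period vanish, so $s(k)\le CM^2$. Theorem 2.1 gives the bound for SGHMC.

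For SGLD, put $\varepsilon=\eta M$ and let $\langle\cdot\rangle$ denote the average over a period. Given the phase, the law of $\theta_n$ approaches a Gaussian law whose mean $y_n$ and variance $\varsigma_n$ are periodic and bounded uniformly in $\eta$ and $M$. They satisfy
$$y_{n+1}=y_n-\eta(1+x_1)y_n+\eta x_2,\qquad\varsigma_{n+1}=(1-\eta(1+x_1))^2\varsigma_n+2\eta/\beta,$$
where $x=X_{n+1}$. Both sequences oscillate by $O(\varepsilon)$ over a period. Averaging the recursions and using $\langle x_1\rangle=\langle x_2\rangle=0$, we get
$$\langle y\rangle=-\langle x_1y\rangle=O(\varepsilon),\qquad\varsigma_n=\beta^{-1}+O(\varepsilon).$$
In particular $y_n=O(\varepsilon)$, so $y_{n+1}-y_n=\eta x_2+O(\eta\varepsilon)$. The values of $y$ in the second quarter of the period thus exceed those in the fourth by $\varepsilon+O(\varepsilon^2)$. It follows that $\langle y\rangle=-\varepsilon/8+O(\varepsilon^2)$, and
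$$\lim_n\mathbb E\sin\theta_n=\langle e^{-\varsigma/2}\sin y\rangle=-\tfrac18e^{-1/(2\beta)}\varepsilon+O(\varepsilon^2).$$
Since $\pi_\beta(\sin)=0$, the claim follows. ∎

### 5.3 Proof of Theorem 2.4

Put $\bar\ell=(\ell_++\ell_-)/2$, $r=(\ell_+-\ell_-)/2$ and $\omega=\bar\ell-\gamma^2/4$. Then
$$4(\gamma^2\omega-r^2)=(\gamma^2-\gamma_\star^2)\big((\sqrt{\ell_+}+\sqrt{\ell_-})^2-\gamma^2\big).\tag{23}$$

**(i)** Let $y=v+\gamma\theta/2$, $\omega'=\max(\omega,\gamma^2/4)$ and $E=|y|^2+\omega'|\theta|^2$. By (5), the derivative of $E$ along the vector field $(v,-\gamma v-H)$ is at most
$$-\gamma E+2(\omega'-\omega+r)|\theta||y|+2b'|y|.$$
We have $\omega'-\omega+r<\gamma\sqrt{\omega'}$. If $\omega'=\omega$, then $\gamma^2\le\ell_++\ell_-$ and this follows from (23). Otherwise it reads $\gamma^2/2-\ell_-<\gamma^2/2$.

The derivative is therefore at most $-cE+C$. As $E$ is quadratic, $P_nE\le(1-c\eta)E+C\eta$ for small $\eta$. Hence $\mu_0P_{0,N}w^2\le C$ almost surely. The derivation of (22) now applies to all $|f|\le w^2$, so $\|\mathcal L(Z_n)-\bar\pi\|_2$ satisfies (3). This norm bounds both $W_1$ and $W_2^2/2$ (Villani, 2009, Theorem 6.15).

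**(ii)** Identify $\mathbb R^2$ with $\mathbb C$, write $\theta^*$ for the complex conjugate, and set
$$H(\theta,x)=\bar\ell\theta+rx\theta^*.$$
For $|x|=1$, this is the gradient of a quadratic form with Hessian eigenvalues $\ell_\pm$.

*Resonance.* Suppose that $X_{n+1}=e^{2i(\vartheta+n\alpha)}$ over some time interval. In the coordinates $e^{-i(\vartheta+n\alpha)}Z_n$, the noise-free recursion is the fixed real-linear map
$$\mathcal A_\alpha(\theta,v)=e^{-i\alpha}\big(\theta+\eta v,\ (1-\eta\gamma)v-\eta(\bar\ell\theta+r\theta^*)\big).$$
At $\lambda=i(\bar\ell-\gamma^2/2)^{1/2}$, equation (23) gives $|\lambda^2+\gamma\lambda+\bar\ell|^2=\gamma^2\omega<r^2$. Moving $\lambda$ to the right, we find a point with $\operatorname{Re}\lambda>0$ and $|\lambda^2+\gamma\lambda+\bar\ell|=r$.

There is then $y\neq0$ with $(\lambda^2+\gamma\lambda+\bar\ell)y+ry^*=0$. For $\alpha=\arg(1+\eta\lambda)$, the vector $(y,\lambda y)$ is an eigenvector of $\mathcal A_\alpha$ with eigenvalue $|1+\eta\lambda|>1$. By continuity, for every $\eta>0$ there are $\varrho_\eta>1$ and an arc $I_\eta$ on which the spectral radius of $\mathcal A_\alpha$ is at least $\varrho_\eta$.

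*The stream.* Take independent variables $\tau_k,\alpha_k,\vartheta_k$, for $k\in\mathbb Z$. The angles are uniform. The integers $\tau_k\ge1$ satisfy $\mathbb P(\tau_k>j)=b_j/(2b_1j^2)$ for $j\ge1$. Let $k(n)$ be the smallest $k\le n$ with $k+\tau_k>n$, which exists because $\mathbb E\tau_0<\infty$. Define
$$X_n=\exp\big(2i[\vartheta_{k(n)}+(n-k(n))\alpha_{k(n)}]\big).$$
This stream is stationary and has uniform marginals, so $h(\theta)=\bar\ell\theta$. Outside an event of probability at most $\sum_{l\ge j}\mathbb P(\tau_0>l)=O(b_j)$, the sequence $(X_n)_{n\ge j}$ coincides with the one built from indices $k\ge1$ only. The latter is independent of $(X_n)_{n\le0}$. This proves the mixing bound.

*Divergence.* The constants below may depend on $\eta$ and $p$. Consider the event that $k(1)=1$, $\tau_1\ge n$ and $\alpha_1\in I_\eta$. These conditions are independent, and $\mathbb P(k(1)=1)=\prod_{j\ge1}\mathbb P(\tau_0\le j)>0$. The event therefore has probability $e^{-o(n)}$.

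Given the data and $Z_0$, the chain is Gaussian, and the covariance of $Z_2$ is at least $cI$. On our event, $\|\mathcal A_{\alpha_1}^{n-2}\|\ge\varrho_\eta^{n-2}$, so the covariance of $Z_n$ has an eigenvalue at least $c\varrho_\eta^{2n}$. Thus
$$\mathbb E|Z_n|^p\ge e^{-o(n)}\varrho_\eta^{pn}\to\infty.\qquad∎$$

## 6 Applications

### 6.1 Sampling from time series

Let $\chi_k=\sup_{|\varphi|\le K}|\operatorname{Cov}(\varphi(X_0),\varphi(X_k))|$. Expanding the variances gives
$$\mathcal D(\eta)\le C\eta\sum_{0\le k\le1/\eta}\chi_k.$$
The bias is thus $O(\eta)$ whenever $\sum\chi_k<\infty$. This includes every pairwise independent stationary stream.

For a scalar Gaussian stream with correlations $O(k^{-\alpha})$, $0<\alpha<1$, the Hermite expansion gives $\chi_k=O(k^{-\alpha})$. The bias is then $O(\eta^\alpha)$. If the correlations are positive and of exact order $k^{-\alpha}$, Theorem 2.2 with $\varphi(x)=\tanh(x-\mathbb EX_0)$ shows that this rate is attained.

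### 6.2 Fixed passes through a data set

Cycle through $M$ bounded data points in any fixed order, starting at a uniformly random place. Then $\mathcal D(\eta)\le C\eta^2M^2$. A step size of order $\min(\epsilon,\sqrt\epsilon/M)$ therefore gives total variation error $\epsilon$ after
$$O\big((\epsilon^{-1}+M\epsilon^{-1/2})\log(1/\epsilon)\big)$$
iterations, without shuffling. In the regime of Theorem 2.3, SGLD needs $\eta=O(\epsilon/M)$ to reach the same bias.

### 6.3 Nonconvex optimization

For every $\epsilon>0$,
$$\mathbb P\big(U(\theta_n)>\min U+\epsilon\big)\le\pi_\beta\big(U>\min U+\epsilon\big)+C\big(\eta+\mathcal D(\eta)+e^{-c\eta n}\big).$$
The first term tends to zero as $\beta\to\infty$. Choosing $\beta$, then $\eta$, then $n$, SGHMC finds an approximate global minimizer with high probability for every ergodic stream. Theorem 2.4(ii) rules out a uniform-in-time bound on the expected excess risk at this level of generality.

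## 7 Conclusions

For stationary data, the bias of nonconvex SGHMC is governed by the step size and by the variance of sample means over $1/\eta$ observations. SGLD does not obey this law. Under the sector condition, the law extends to Wasserstein distances above the friction $\gamma_\star$ and can fail completely below it.

As in earlier nonconvex analyses, our constants may be exponential in $d$ and $\beta$. We have not treated the boundary case $\gamma=\gamma_\star$.

## References

- Ö. D. Akyildiz and S. Sabanis. Nonasymptotic analysis of stochastic gradient Hamiltonian Monte Carlo under local conditions for nonconvex optimization. *JMLR*, 2024.
- K. Banman, L. Peet-Pare, N. Hegde, A. Fyshe and M. White. Resonance in weight space: covariate shift can drive divergence of SGD with momentum. *ICLR*, 2022.
- M. Barkhagen, N. H. Chau, É. Moulines, M. Rásonyi, S. Sabanis and Y. Zhang. On stochastic gradient Langevin dynamics with dependent data streams in the logconcave case. *Bernoulli*, 2021.
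- N. H. Chau, É. Moulines, M. Rásonyi, S. Sabanis and Y. Zhang. On stochastic gradient Langevin dynamics with dependent data streams: the fully nonconvex case. *SIAM J. Math. Data Sci.*, 2021.
- N. H. Chau and M. Rásonyi. Stochastic gradient Hamiltonian Monte Carlo for non-convex learning. *Stochastic Process. Appl.*, 2022.
- T. Chen, E. Fox and C. Guestrin. Stochastic gradient Hamiltonian Monte Carlo. *ICML*, 2014.
- X. Gao, M. Gürbüzbalaban and L. Zhu. Global convergence of stochastic gradient Hamiltonian Monte Carlo for nonconvex stochastic optimization. *Oper. Res.*, 2022.
- M. Hairer and J. C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. *Seminar on Stochastic Analysis, Random Fields and Applications VI*, 2011.
- P. Hajłasz. Sobolev spaces on an arbitrary metric space. *Potential Anal.*, 1996.
- H. J. Kushner. *Approximation and Weak Convergence Methods for Random Processes*. MIT Press, 1984.
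- A. Lovas and M. Rásonyi. Markov chains in random environment with applications in queuing theory and machine learning. *Stochastic Process. Appl.*, 2021.
- J. C. Mattingly, A. M. Stuart and D. J. Higham. Ergodicity for SDEs and approximations. *Stochastic Process. Appl.*, 2002.
- P. Monmarché. Almost sure contraction for diffusions on $\mathbb R^d$. Application to generalized Langevin diffusions. *Stochastic Process. Appl.*, 2023.
- D. Paulin and P. A. Whalley. Theoretical guarantees for stochastic gradient sampling methods via Gaussian convolution inequalities. arXiv:2604.24632, 2026.
- D. Paulin, P. A. Whalley, N. K. Chada and B. Leimkuhler. Sampling from Bayesian neural network posteriors with symmetric minibatch splitting Langevin dynamics. *AISTATS*, 2025.
- M. Raginsky, A. Rakhlin and M. Telgarsky. Non-convex learning via stochastic gradient Langevin dynamics: a nonasymptotic analysis. *COLT*, 2017.
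- M. Rásonyi and K. Tikosi. On the stability of the stochastic gradient Langevin algorithm with dependent data stream. arXiv:2105.01422, 2021.
- L. Shaw and P. A. Whalley. Random reshuffling for stochastic gradient Langevin dynamics. Preprint, 2025.
- C. Villani. *Optimal Transport: Old and New*. Springer, 2009.
- M. Welling and Y. W. Teh. Bayesian learning via stochastic gradient Langevin dynamics. *ICML*, 2011.
- X. Ye and Z. Zhang. Semigroup Hessian estimates for underdamped Langevin dynamics. arXiv:2611.26930, 2026.

## Appendix A: Proofs of the preliminary results

### A.1 Proof of Lemma 3.1

**(i)** Let $W^*$ be the largest norm of a partial sum of the injected noise over the interval. Its moments are bounded uniformly in $\eta$. By (6) and the discrete Grönwall inequality,
$$w(Z_n)\le Ce^{C\Lambda}(w(Z_k)+W^*).$$

**(ii)** Let $l=n-k$ and $(y_0,p_0)=z'-z$. Define
$$p_j=(1-j/l)p_0+j(l-j)\alpha,\qquad y_{j+1}=y_j+\eta p_j,$$
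with the vector $\alpha$ chosen so that $y_l=0$. Since $\sum_jj(l-j)\ge l^3/8$, we have
$$|y_j|+|p_j|+\eta^{-1}|p_{j+1}-p_j|\le C(\tau^{-2}|y_0|+\tau^{-1}|p_0|).$$
Start $Z_k$ at $z$. The process $Z_{k+j}+(y_j,p_j)$ starts at $z'$ and ends at $Z_n$. It solves (2) with an additional predictable force of size at most $CK_{k+j}^{1/2}(\tau^{-2}|y_0|+\tau^{-1}|p_0|)$.

An additional force $F$ contributes $\beta\eta|F|^2/(4\gamma)$ to the relative entropy of one velocity update. The chain rule and data processing prove (ii).

**(iii)** Set
$$l=\max\big(2,\lfloor(3C_0\eta(1+\Lambda))^{-1}\rfloor\big),\qquad j=\max(k,n-l).$$
Then $l\le T$ and $\eta l\ge c/(1+\Lambda)$. For two trajectories on $[j,n]$, let $y_i$ be their difference in position, and let $y_i^0$ be the difference they would have if $H$ were zero. If $l>2$, then (6) gives
$$\max_i|y_i-y_i^0|\le\eta l\,C_0\Lambda\max_i|y_i|\le\tfrac13\max_i|y_i|.$$
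Hence $|y_n|\ge|y_n^0|/2$ whenever $|y_i^0|$ is nondecreasing.

Suppose that $n-k\ge l$. The variable $\zeta=l^{-1/2}\sum_{i=j+1}^n\xi_i$ is standard Gaussian. It is independent of $Z_j$ and of the orthogonal part of the noise. Varying only $\zeta$ gives a nondecreasing sequence $|y_i^0|$ with $|y_n^0|\ge c(\eta l)^{3/2}|\zeta-\zeta'|$. If $l=2$, then $y_n=y_n^0$ exactly. In either case, $\zeta\mapsto\theta_n$ has an inverse with Lipschitz constant at most $C(1+\Lambda)^{3/2}$. So the density of $\theta_n$ is at most $C(1+\Lambda)^{3d/2}$.

Suppose instead that $n-k<l$, so that $Z_k\sim\bar\pi$. Vary only $\theta_k$. Then $y_i^0$ is constant. If $l=2$, then $n-k\le1$ and again $y_n=y_n^0$. The density is therefore at most $2^d\sup\pi_\beta$.

For $Q$, take $K_i\equiv1$ throughout. ∎

### A.2 Proof of Lemma 3.2

**Good blocks.** Fix an integer $J$, to be chosen below. Divide a block of $T$ steps, in a fixed way, into $J$ intervals with lengths between $T/(2J)$ and $2T/J$. Call the block *good* if each such interval $I$ satisfies
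$$\frac1{|I|}\sum_{i\in I}K_i\le2\mathbb EK_0,\qquad\sup_\theta\frac{|\sum_{i\in I}\Delta_i(\theta)|}{|I|(1+|\theta|)}\le\frac1J.$$

**Drift.** Let $\mathcal W=1+U(\theta)+(|v|^2+|v+\gamma\theta|^2)/4$. Then $\mathcal W\asymp w^2$, and both $\nabla\mathcal W$ and $\sqrt{\mathcal W}$ are Lipschitz. The derivative of $\mathcal W$ along $(v,-\gamma v-h)$ equals
$$-\tfrac\gamma2\big(|v|^2+\langle\theta,h(\theta)\rangle\big)\le-c\mathcal W+C.$$
Let $z_i^0=(\theta_i^0,v_i^0)$ be the noise-free, full-gradient Euler trajectory started at $z$. Taylor's formula gives $|z_i^0|\le Cw(z)$ and
$$\sqrt{\mathcal W}(z_T^0)\le\varrho_0\sqrt{\mathcal W}(z)+C,\qquad\varrho_0<1.$$

On a good block, every partial sum $\eta\sum_i\Delta_i(\theta_i^0)$ has norm at most $Cw(z)/J$. Indeed, $\theta_i^0$ moves by at most $Cw(z)/J$ within each interval, so freezing it costs $Cw(z)/J$ in total, by (6). The frozen sums over complete intervals satisfy the same bound by the second condition of goodness. The last, incomplete interval satisfies it by the first condition.

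Grönwall's inequality now gives $|Z_T-z_T^0|\le C(w(z)/J+W^*)$, with $C$ independent of $J$. Fix $J$ large. For $\mathcal N=\mathcal W^{p/2}$, the kernel $P$ of a good block then satisfies
$$P\mathcal N\le\varrho\mathcal N+C_1,\qquad\varrho<1.$$

**Contraction.** Put $\Sigma=\mathcal N(z)+\mathcal N(z')$ and $R=8C_1/(1-\varrho)$. Lemma 3.1(ii) and the inequality $1-d_{\rm TV}\ge\frac12e^{-{\rm KL}}$ give $\alpha>0$ such that
$$\|(\delta_z-\delta_{z'})P\|_0\le2-2\alpha\quad\text{when }\Sigma\le R.$$
Let $\epsilon=\alpha/(2C_1)$ and $\|\sigma\|_*=\int(1+\epsilon\mathcal N)\,d|\sigma|$. This norm is equivalent to $\|\cdot\|_p$. Considering the two ranges of $\Sigma$ separately, we find $c_0>0$ such that
$$\|(\delta_z-\delta_{z'})P\|_*\le2-2\alpha\mathbf 1_{\{\Sigma\le R\}}+\epsilon(\varrho\Sigma+2C_1)\le e^{-c_0}(2+\epsilon\Sigma).$$
Integrating against a coupling of $\sigma^+$ and $\sigma^-$ gives $\|\sigma P\|_*\le e^{-c_0}\|\sigma\|_*$ for every $\sigma$ of mass zero. The same argument applies to $Q^T$. With Lemma 3.1(i), it proves the assertion about $Q$.

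**Bad blocks are rare.** The components of $x\mapsto H(\theta,x)/(1+|\theta|)$ belong to $L_2\mathcal F$ and are bounded by $C_0K^{1/2}$. By Arzelà–Ascoli, they form a totally bounded set in the norm $\sup_x|\varphi(x)|/K(x)$. Choose a sufficiently fine finite net in this set.

A block is good as soon as, on each of its $J$ intervals, the sample means of $K$ and of the net functions are within a small fixed constant of their expectations. Since $K$ is a multiple of an element of $\mathcal F$, Chebyshev's inequality gives $\mathbb P(\text{bad})\le C\mathcal D$.

Number the blocks $j=1,2,\ldots$ backward from $N$. Let $\Lambda^{(j)}$ be the value of $\Lambda$ on block $j$, and put
$$Y_j=(1+\Lambda^{(j)})\mathbf 1_{\{\text{block }j\text{ is bad}\}}.$$
If $\Lambda^{(j)}>2\mathbb EK_0$, then $\Lambda^{(j)}\le2(\Lambda^{(j)}-\mathbb E\Lambda^{(j)})^2$. Hence $\mathbb EY_j\le C\mathcal D$. The sequence $(Y_j)$ is stationary and nonnegative. By the maximal ergodic inequality, the event
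$$\Omega_N=\Big\{\sum_{j=1}^lY_j\le\kappa'l\ \text{ for all }l\ge1\Big\}$$
satisfies $\mathbb P(\Omega_N^c)\le\mathbb EY_1/\kappa'$.

The interval $[k,N)$ meets at most $2t_k+1$ blocks, and $\Lambda^{(j)}\le2\mathbb EK_0+Y_j$. By the contraction above and Lemma 3.1(i), a complete block multiplies $\|\sigma\|_*$ by at most $e^{-c_0+CY_j}$. Each of the at most two fragments in $[k,n)$ multiplies it by at most $Ce^{CY_j}$. Taking $\kappa'=\kappa/C$ proves (8) and (9). ∎

### A.3 Proof of Lemma 3.3

For $j\le T$, combine (7) with Lemma 3.1(i) and (ii) for $Q$. For $j>T$, apply the same estimate over $T$ steps to the function $Q^{j-T}f-Q^{j-T}f(0)$. By Lemma 3.2, this function is bounded by $Ce^{-c_0t}w^2$. Half of the exponential factor absorbs the powers of $t$. ∎

### A.4 Proof of Lemma 3.4

For $n-k\le T$, inequality (10) follows from Fubini's theorem and the definition of $s$. Here we use that the components of $H(\theta,\cdot)$ lie in $L_2(1+|\theta|)\mathcal F$, and that $(1+|\theta|)^2\varpi$ is integrable. For longer sums, split into blocks and apply Minkowski's inequality.

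Let $M_1$ be the Hardy–Littlewood maximal operator restricted to radii at most one. For Lipschitz $G$ and $|\theta-\theta'|\le1/2$, the pointwise Sobolev inequality states that
$$|G(\theta)-G(\theta')|\le C_d|\theta-\theta'|\big(M_1|\nabla G|(\theta)+M_1|\nabla G|(\theta')\big);$$
see Hajłasz (1996). Take $G^\sharp=2|G|+C_dM_1|\nabla G|$. The term $2|G|$ covers the case $|\theta-\theta'|>1/2$. Finally, $M_1$ is bounded on $L^2(\varpi)$, because $\varpi$ varies by a bounded factor on balls of radius two. ∎

### A.5 Proof of Lemma 3.5

Summation by parts gives
$$G_n=\sum_{j=1}^n\lambda_j\,\eta\sum_{i=n-j}^{n-1}\Delta_i,\qquad\lambda_j\ge0,\qquad\sum_j\lambda_j(1+\eta j)\le C.\tag{24}$$
With (10), this proves the first bound in (12). By (11),
$$|g_n|\le C\eta w^2\big(G_n^\sharp(\theta)+G_n^\sharp(\theta+\eta v)\big).$$
The Gaussian decay of $\bar\pi$ gives $\int(w^p\bar\pi)(\theta-tv,v)\,dv\le C_p\varpi(\theta)$ for $0\le t\le1$. The second bound in (12) follows.

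Now work on $\Omega_N$. Write $G=G_n$, and let $\lesssim$ hide factors $C(1+t_n)^C$. By (6), (8) and (24),
$$\operatorname{Lip}G\lesssim1,\qquad|G(\theta)|\lesssim1+|\theta|,\qquad\eta K_n\lesssim1.$$
Put $\eta'=\eta/(1-\eta\gamma)$, and introduce the probability density
$$\hat\nu(\theta,v)=\bar\pi\big(\theta+\eta v,\ v+(G-\eta'h)(\theta+\eta v)\big).$$
Every fixed moment of $\nu_n$ and of $\hat\nu$ is $\lesssim1$.

**Step 1: $\|\hat\nu P_n-\nu_{n+1}\|_2\lesssim\eta^2K_n$.** Under $\hat\nu$, the next position $\theta'=\theta+\eta v$ has law $\pi_\beta$. Also $v=(\eta'h-G)(\theta')+\beta^{-1/2}\zeta$, where $\zeta$ is an independent standard Gaussian vector. The next velocity is therefore
$$-G_{n+1}(\theta')+(1-\eta\gamma)\beta^{-1/2}(\zeta+\chi(\zeta))+\sqrt{2\gamma\eta/\beta}\,\xi_{n+1},$$
where
$$\chi(\zeta)=\sqrt\beta\,\eta'\big[H(\theta',X_{n+1})-H(\theta'-\eta v,X_{n+1})\big].$$
We have $\operatorname{Lip}\chi\le C\eta^2K_n$ and $|\chi(\zeta)|\lesssim\eta^2K_n(1+|\theta'|+|\zeta|)$.

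If $C\eta^2K_n>1/2$, the claim follows from the moment bounds. Otherwise $\zeta\mapsto\zeta+\chi(\zeta)$ is a bi-Lipschitz bijection. At the image of $\zeta$, the logarithm of the ratio of the new density to the Gaussian density is
$$\langle\zeta,\chi\rangle+|\chi|^2/2-\log\det(I+\nabla\chi).$$
Its absolute value is $\lesssim\eta^2K_n(1+|\theta'|+|\zeta|)^2$. Use $|x-y|\le(x+y)|\log(x/y)|$ and $|\zeta|\le2|\zeta+\chi(\zeta)|+2|\chi(0)|$. They show that deleting $\chi$ changes the law by $\lesssim\eta^2K_n$ in $\|\cdot\|_2$.

Without $\chi$, the velocity is conditionally Gaussian with mean $-G_{n+1}(\theta')$ and covariance $(1+\eta^2\gamma^2)\beta^{-1}I$. The resulting law differs from $\nu_{n+1}$ by $\lesssim\eta^2$.

**Step 2: $\|\nu_n-\hat\nu-\sigma_n\|_2\lesssim\eta^2+\eta\|G\|_\varpi^2$.** Write $D=G(\theta+\eta v)-G(\theta)$, so that $|D|\lesssim\eta w$. Below, $G$ and $h$ are evaluated at $\theta$. Since $h$ is Lipschitz,
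$$\Big|\log\frac{\nu_n}{\hat\nu}-\beta\big(\langle v+G,D\rangle-\eta\langle h,G\rangle\big)\Big|\lesssim\eta^2w^2.$$
For $0\le t\le1$, define
$$\sigma^t(\theta,v)=\beta\bar\pi(\theta,v+tG)\big(\langle v+tG,D\rangle-\eta\langle h,G\rangle\big).$$
The inequality $|x-y-x\log(x/y)|\le\frac12(x+y)\log^2(x/y)$ gives $\|\nu_n-\hat\nu-\sigma^1\|_2\lesssim\eta^2$. Moreover, by (11),
$$|\partial_t\sigma^t|\lesssim\eta\,\bar\pi(\theta,v+tG)\,w^3\,|G(\theta)|\big(G^\sharp(\theta)+G^\sharp(\theta+\eta v)\big).$$

Under the probability density $\bar\pi(\theta,v+tG)$, we have $\theta\sim\pi_\beta$ and
$$\theta+\eta v=\theta-\eta tG(\theta)+\eta\beta^{-1/2}\zeta,$$
with $\zeta$ an independent standard Gaussian vector. This variable has density $\lesssim1$. If $\eta\operatorname{Lip}G\le1/2$, this follows by changing variables in $\theta$. Otherwise, integrating in $\zeta$ gives the bound $C\eta^{-d}\lesssim1$.

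Apply Cauchy–Schwarz with $(G^\sharp\sqrt\varpi)(\theta)+(G^\sharp\sqrt\varpi)(\theta+\eta v)$ as one factor and $w^C|G(\theta)|$ as the other. The first has $L^2$ norm $\lesssim\|G\|_\varpi$ by the density bounds. The second satisfies the same bound by the Gaussian decay of $\pi_\beta$. Hence
$$\|\sigma^1-\sigma^0\|_2\lesssim\eta\|G\|_\varpi^2.$$
Finally, $\sigma^0=g_n\bar\pi$. Since $\nu_n-\hat\nu$ has mass zero, the preceding estimates imply $|\bar\pi g_n|\lesssim\eta^2+\eta\|G\|_\varpi^2$. This completes Step 2.

Now
$$e_n=(\nu_n-\hat\nu-\sigma_n)P_n+(\hat\nu P_n-\nu_{n+1}),$$
and $P_nw^2\lesssim w^2$. Steps 1 and 2 prove (13).

For (14), expand $t\mapsto\bar\pi(\theta,v+tG_N)$ to second order. Its second derivative is bounded by
$$C|G_N|^2(1+|v+tG_N|)^2\,\bar\pi(\theta,v+tG_N).$$
On $\Omega_N$ we have $|G_N(\theta)|\le C(1+|\theta|)$. Integrating against $w^2$ therefore gives at most $C\|G_N\|_\varpi^2$. ∎
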